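# A Short Proof of the Universality of Polyhedral Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the approximation of an arbitrary norm on $\mathbb R^d$ by polyhedral norms in analysis ($\ell_\infty$) and synthesis ($\ell_1$) form. The universality theorem of Unser and Ducotterd asserts an error $O(n^{-2/(d-1)})$, whether $n$ counts the vertices or the facets of the approximating unit ball. We give a self-contained proof in which one polytope meets both bounds. We select the facet directions greedily, draw their offsets at random, and count the vertices with the Cauchy–Schwarz inequality. The argument avoids the Macbeath regions and the layered construction previously used to control the two counts together, and it gives an explicit constant.

## 1. Introduction

The setting of this work is the learning of convex regularizers for inverse problems. Unser and Ducotterd [11] reduce the design of an amplitude-equivariant regularizer to the choice of a norm. Their main theorem says that every norm can be approximated by $x\mapsto\|\mathbf F^{\mathsf T}x\|_{\ell_\infty}$ and by $x\mapsto\min\{\|z\|_{\ell_1}:x=\mathbf Vz\}$, with a rate expressed in both the vertices and the facets of the polyhedral unit ball. They take this rate from the literature on convex bodies, where the relevant results are of two kinds.

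**(i) One count at a time.** Dudley [5] reaches precision $\epsilon$ with $O(\epsilon^{-(d-1)/2})$ facets; see [7] for a short exposition. Bronshteyn and Ivanov [4] reach it with $O(\epsilon^{-(d-1)/2})$ vertices, and theirs is the result invoked in the proof in [11]. For $d\le3$, each count controls the other. For $d\ge4$, a polytope with $n$ vertices can have on the order of $n^{\lfloor d/2\rfloor}$ facets, so neither result gives both rates for the same ball.

**(ii) Both counts together.** Arya, da Fonseca, and Mount [2] obtained both bounds up to logarithmic factors. Arya, Arya, da Fonseca, and Mount [1] removed those factors, which settled a decades-old problem. Theirs is the only proof of the joint bound that we know. It combines Macbeath regions, a polarity between caps, bounds on the Mahler volume, the witness–collector method, and a construction in layers of varying thickness.

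The question is whether the full statement needs this machinery. We show that it does not, by means of two elementary estimates.

1. The caps produced by the obvious greedy rule have total volume $O(\epsilon)$, because suitable translates of them are disjoint.
2. After a bounded random shift of the facets, the determinants $\Delta_v$ of the normals at the vertices satisfy $\sum_v\Delta_v=O(1)$ and, on average, $\sum_v\Delta_v^{-1}=O(\epsilon^{1-d})$.

The number of vertices is at most the geometric mean of these two sums.

Section 2 fixes the notation. Section 3 states the theorem and reduces it to a proposition on polytopes, which is proved in Section 4. Section 5 discusses by-products and the origin of the ideas. Appendix A treats the weaker statement in which only one count is required at a time.

## 2. Problem Formulation

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with unit ball $K$ and dual unit ball
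$$K^\circ=\{f:\langle f,x\rangle\le1\text{ for all }x\in K\}.$$
For each $x$, there is an $f\in K^\circ$ with $\langle f,x\rangle=\|x\|$. We assume that $d\ge2$, since a norm on $\mathbb R$ is represented exactly by a $1\times1$ matrix.

As in [11], a matrix with columns $g_1,\dots,g_N$ is *irreducible* if the $2N$ vectors $\pm g_i$ are distinct extreme points of their convex hull.

We use only textbook facts [12] about a bounded, full-dimensional polyhedron defined by finitely many linear inequalities.

- It is the convex hull of its vertices and the intersection of the half-spaces that support its facets.
- Its vertices are those of its points at which the normals of the active constraints span $\mathbb R^d$.
- Each facet lies in one of the defining hyperplanes, has at least $d$ vertices, and contains a point that belongs to no other facet.

## 3. Universal Polyhedral Norms

The geometric content of the theorem is the following statement, which is proved in Section 4.

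**Proposition 3.1.** *For every $\epsilon\in(0,1)$, there is a polytope $B=-B$ with $(1-\epsilon)K\subseteq B\subseteq K$ whose numbers $n$ of vertices and $\tilde n$ of facets satisfy*
$$
\tilde n\le n\le C_K\,\epsilon^{-(d-1)/2},\qquad C_K=\sqrt{(6d)^d\,d!\,\operatorname{vol}(K)\operatorname{vol}(K^\circ)}. \tag{3.1}
$$

**Theorem 3.2 (Universality).** *For every norm $\|\cdot\|$ on $\mathbb R^d$ and every $\epsilon\in(0,1)$, there are irreducible matrices $\mathbf F\in\mathbb R^{d\times\tilde N}$ and $\mathbf V\in\mathbb R^{d\times N}$, with $N\ge\tilde N\ge d$, such that, for all $x\in\mathbb R^d$,*
$$
\|x\|\le\|\mathbf F^{\mathsf T}x\|_{\ell_\infty}=\min_{z\in\mathbb R^N}\{\|z\|_{\ell_1}:x=\mathbf Vz\}\le\frac{\|x\|}{1-\epsilon}. \tag{3.2}
$$
*The common unit ball of the two forms has $n=2N$ vertices and $\tilde n=2\tilde N$ facets, and*
$$
\epsilon\le(C_K/n)^{2/(d-1)}\le(C_K/\tilde n)^{2/(d-1)}. \tag{3.3}
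$$

This contains the theorem of [11], whose lower bound in (3.2) is the weaker $\|x\|/(1+\epsilon)$.

*Proof.* Take $B$ from Proposition 3.1. Let the columns of $\mathbf V$ consist of one vertex from each opposite pair. Then $\mathbf V$ is irreducible and $B=\{\mathbf Vz:\|z\|_{\ell_1}\le1\}$.

Write each facet as $\{x\in B:\langle g,x\rangle=1\}$, and let the columns of $\mathbf F$ consist of one such $g$ from each opposite pair. Then $B=\{x:\|\mathbf F^{\mathsf T}x\|_{\ell_\infty}\le1\}$, and $\tilde N\ge d$ because $B$ is bounded. If $x$ lies on the facet of $g$ alone, then $\langle g,x\rangle=1>\langle g',x\rangle$ for every other facet vector $g'$. Hence $g$ is extreme, and $\mathbf F$ is irreducible.

Both middle terms of (3.2) are therefore the norm with unit ball $B$. The inclusions $(1-\epsilon)K\subseteq B\subseteq K$ give the two inequalities, and (3.3) is a rearrangement of (3.1). ∎

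## 4. Supporting Geometry

We now prove Proposition 3.1. Set $\delta=\epsilon/2$.

### 4.1. Greedy Directions

For $i=1,2,\dots$, and for as long as possible, choose $x_i$ such that
$$
\|x_i\|=1\quad\text{and}\quad|\langle f_j,x_i\rangle|\le1-\delta\ \text{ for all }j<i,
$$
and then choose $f_i\in K^\circ$ with $\langle f_i,x_i\rangle=1$. For $j<i$, we have $\|x_j-x_i\|\ge\langle f_j,x_j-x_i\rangle\ge\delta$. By compactness, the process stops after some number $M$ of steps. Since no further point can be chosen,
$$
(1-\delta)\|x\|\le\max_{i\le M}|\langle f_i,x\rangle|\le\|x\|\qquad\text{for all }x. \tag{4.1}
$$

We need no bound on $M$. What matters is the average of
$$k(x)=\#\{i:|\langle f_i,x\rangle|>1-2\delta\}.$$

**Lemma 4.1.** $\displaystyle\int_Kk(x)\,dx\le3^d\,d\,\delta\operatorname{vol}(K)$.

*Proof.* Consider the caps $S_i=\{x\in K:\langle f_i,x\rangle>1-2\delta\}$. Every $y\in2x_i+S_i$ satisfies
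$$
\langle f_i,y\rangle>3-2\delta,\qquad|\langle f_j,y\rangle|\le2(1-\delta)+1=3-2\delta\quad(j<i).
$$
The $2M$ sets $\pm(2x_i+S_i)$ are therefore pairwise disjoint, and they lie in $3K\setminus(3-2\delta)K$. Hence
$$
\int_Kk=2\sum_i\operatorname{vol}(S_i)\le\big(3^d-(3-2\delta)^d\big)\operatorname{vol}(K)\le3^d\,d\,\delta\operatorname{vol}(K).\qquad∎
$$

### 4.2. Random Offsets

Let $t_i=1-2\delta+\delta u_i^{1/d}$, where $u_1,\dots,u_M$ are independent and uniform on $[0,1]$. On $[1-2\delta,1-\delta]$, the distribution function of $t_i$ is $p(t)=((t-1+2\delta)/\delta)^d$. Its density $\rho$ vanishes outside this interval, and everywhere satisfies
$$
\rho\le\frac d\delta\,p^{1-1/d}. \tag{4.2}
$$
Our polytope is
$$
B=\{x:|\langle f_i,x\rangle|\le t_i\text{ for }i=1,\dots,M\}.
$$
By (4.1), the inclusions $(1-\epsilon)K\subseteq B\subseteq K$ hold for every outcome.

Call a $d$-element set $I\subseteq\{1,\dots,M\}$ a *basis* if $\Delta_I=|\det(f_i)_{i\in I}|$ is nonzero. For a basis $I$ and signs $\sigma\in\{\pm1\}^I$, let $X_{I,\sigma}$ be the solution of
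$$\langle f_i,x\rangle=\sigma_it_i\qquad(i\in I).$$
The vertices of $B$ are exactly the points $X_{I,\sigma}$ that lie in $B$.

For $j\notin I$, the offset $t_j$ has a density and is independent of $X_{I,\sigma}$, so $|\langle f_j,X_{I,\sigma}\rangle|\ne t_j$ almost surely. Thus, almost surely, each vertex $v$ has exactly $d$ active constraints and comes from a single pair $(I,\sigma)$. We restrict attention to such outcomes and write $\Delta_v=\Delta_I$.

**Lemma 4.2.** $\displaystyle\mathbb E\sum_v\frac1{\Delta_v}\le(3d)^d\,\delta^{1-d}\operatorname{vol}(K)$.

*Proof.* Put $p_j=p(|\langle f_j,x\rangle|)$, the probability that a given point $x$ violates constraint $j$. By a linear change of variables, $X_{I,\sigma}$ has density $\Delta_I\prod_{i\in I}\rho(\sigma_i\langle f_i,x\rangle)$. Given $X_{I,\sigma}=x$, this point lies in $B$ with probability $\prod_{j\notin I}(1-p_j)$.

The weight $1/\Delta_I$ cancels the Jacobian. Summing over $\sigma$, and using $B\subseteq K$ and then (4.2), we obtain
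$$
\begin{aligned}
\mathbb E\sum_v\frac1{\Delta_v}
&=\sum_{I\text{ basis}}\int_K\prod_{i\in I}\rho(|\langle f_i,x\rangle|)\prod_{j\notin I}(1-p_j)\,dx\\
&\le\Big(\frac d\delta\Big)^d\int_K\sum_{|I|=d}\ \prod_{i\in I}p_i^{1-1/d}\prod_{j\notin I}(1-p_j)\,dx.
\end{aligned}\tag{4.3}
$$

Fix $x$. Deleting the indices with $p_i=0$ does not change the last integrand, and it leaves $k(x)$ indices. By the inequality of arithmetic and geometric means,
$$
\prod_{i\in I}p_i^{1-1/d}\le\frac1d\sum_{i\in I}\ \prod_{j\in I\setminus\{i\}}p_j.
$$
With all indices ranging over those that remain, the integrand is thus at most
$$
\frac1d\sum_i\Bigg[\sum_{I\ni i,\ |I|=d}\ \prod_{j\in I\setminus\{i\}}p_j\prod_{j\notin I}(1-p_j)\Bigg].
$$
The bracket is the probability that $x$ violates exactly $d-1$ of the constraints other than $i$, so it is at most $1$. The integrand is therefore at most $k(x)/d$, and Lemma 4.1 completes the proof. ∎

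### 4.3. Counting Vertices and Facets

*Proof of Proposition 3.1.* Fix an outcome for which $\sum_v1/\Delta_v$ obeys the bound of Lemma 4.2. To each vertex $v=X_{I,\sigma}$, attach the simplex
$$T_v=\operatorname{Conv}\big(\{0\}\cup\{\sigma_if_i:i\in I\}\big)\subseteq K^\circ,$$
which has volume $\Delta_v/d!$. For every $y\in T_v$, the function $\langle y,\cdot\rangle$ attains its maximum over $B$ at $v$. For distinct vertices $v$ and $w$, the set $T_v\cap T_w$ therefore lies in the hyperplane $(v-w)^\perp$ and has zero volume. Hence $\sum_v\Delta_v\le d!\operatorname{vol}(K^\circ)$.

By the Cauchy–Schwarz inequality,
$$
n^2\le\Big(\sum_v\Delta_v\Big)\Big(\sum_v\frac1{\Delta_v}\Big)\le d!\operatorname{vol}(K^\circ)\,(3d)^d\,\delta^{1-d}\operatorname{vol}(K)\le C_K^2\,\epsilon^{1-d}.
$$
Finally, each vertex lies on at most $d$ facets and each facet has at least $d$ vertices, so $\tilde n\le n$. ∎

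## 5. Discussion

### 5.1. By-Products

None of the following is needed for Theorem 3.2.

**A constant independent of the norm.** The product $\operatorname{vol}(K)\operatorname{vol}(K^\circ)$ is invariant under invertible linear maps. By Auerbach's lemma, some such map places both $K$ and $K^\circ$ in $[-1,1]^d$. Thus $C_K^2\le(24d)^d\,d!$.

**Faces of every dimension.** Each nonempty face of $B$ is determined by a subset of the $d$ constraints that are active at one of its vertices. So $B$ has at most $2^dn$ nonempty faces.

**Bodies without symmetry.** Let $K$ be any convex body with the origin in its interior. Section 4 applies with the same constant if we replace $\|\cdot\|$ by the gauge of $K$, drop the signs, and replace each $|\langle f_i,x\rangle|$ by $\langle f_i,x\rangle$. John's theorem provides a choice of origin and a centered ellipsoid $E$ with $E\subseteq K\subseteq dE$, which bounds $C_K$ in terms of $d$. We thereby recover the main theorem of [1]: a convex body of unit diameter is within Hausdorff distance $\epsilon$ of a polytope with $O(\epsilon^{-(d-1)/2})$ faces in total.

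### 5.2. Relation to Earlier Arguments

The greedy selection is standard; Milo [9, Section 3.1] uses such sequences for coarse approximation. The conclusion of Lemma 4.1 is a form of the cap-covering theorem of Ewald, Larman, and Rogers [6], whose proof uses Macbeath regions. Kelner and Spielman [8] shift constraints at random in order to bound the size of planar shadows of a polytope. Computing an expected number of faces by a sum over $d$-tuples is the usual method for random polytopes.

Balancing a volume in $K$ against a volume in $K^\circ$ is central to [1] and to the work of Naszódi, Nazarov, and Ryabogin [10]. Both rely on a lower bound for the volume product of a cap and its dual counterpart. Here that role is played by the identity $\Delta_v\cdot\Delta_v^{-1}=1$. When only vertices are counted, [10] has a better dependence on $d$ than (3.1).

We have not seen elsewhere the translation argument of Lemma 4.1 or the weighted count of Lemma 4.2. The two are linked by the law of the offsets. With uniform offsets, the direct estimate in (4.3) would involve $k(x)^d$. The exponent $1/d$ reduces this to $k(x)$, which is what Lemma 4.1 controls.

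## Appendix A: One Count at a Time

If the two rates are required only of two different polytopes, a pigeonhole argument suffices. Its idea, which is to discretize the sum of a point and its normal, belongs to [4, 5] and is used for convex functions in [3]. We only streamline it: on the faces of a cube, no spherical net or nearest-point projection is needed.

Write $x[l]$ for the $l$th coordinate of $x$. Scale the norm so that $K^\circ\subseteq[-1,1]^d$, choose $a>0$ with $\|\cdot\|\ge a\|\cdot\|_{\ell_\infty}$, and set $h=2\sqrt{a\epsilon/(d-1)}$.

For each $m$ and each $x$ with $x[m]=\|x\|_{\ell_\infty}=1$, pick $f\in K^\circ$ with $\langle f,x\rangle=\|x\|$. Label the pair $(x,f)$ by $m$ and by the integers $\lfloor(x+f)[l]/h\rfloor$ for $l\ne m$. At most $d(4/h+2)^{d-1}$ labels occur, and we keep one pair for each.

Let $(x',f')$ be the kept pair with the same label as $(x,f)$. Using $\langle f,x'\rangle\le\langle f',x'\rangle$, then $x[m]=x'[m]$ and $4\alpha\beta\le(\alpha+\beta)^2$, we get
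$$
\|x\|-\langle f',x\rangle\le\langle f-f',x-x'\rangle\le\frac14\sum_{l\ne m}\big((x+f-x'-f')[l]\big)^2\le a\epsilon\le\epsilon\|x\|.
$$
By homogeneity and symmetry, $P=\{x:|\langle f',x\rangle|\le1\text{ for all kept }f'\}$ satisfies $K\subseteq P\subseteq K/(1-\epsilon)$. So $(1-\epsilon)P$ lies between $(1-\epsilon)K$ and $K$ and has $O(\epsilon^{-(d-1)/2})$ facets. Constructing $P$ for $K^\circ$ instead and taking its polar gives a polytope between $(1-\epsilon)K$ and $K$ with $O(\epsilon^{-(d-1)/2})$ vertices. In either case, the matrices are read off as in Section 3.
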